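# Mechanism Design and the Shape of an Accessibility Range

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mechanism design without money for extending the accessibility of a prelocated facility in $\mathbb R^m$, $m\ge2$. A planner places a range, inside which travel is free, according to the reported locations of $n$ agents. The range is a translated, possibly shrunken, copy of a centrally symmetric convex body $K$. We ask which shapes $K$ allow a strategyproof mechanism with a finite approximation ratio for the social cost or the maximum cost. For $n\ge2m+2$, we show that the answer is exactly the polytopes. In particular, no finite ratio is possible for a circular range.

We also give two asymptotically tight bounds for the maximum cost, again for $n\ge 2m+2$. For a regular $2k$-gon, the best ratio is $\Theta(k)$. For a ball in fixed dimension whose radius the mechanism may enlarge by a factor $1+\eta$, it is $\Theta(1/\sqrt\eta)$ as $\eta\to0$. The upper bounds are attained by a deterministic group strategyproof mechanism. The lower bounds hold for deterministic strategyproof mechanisms and for lotteries over them. Mechanisms that are strategyproof only in expectation remain open.

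## 1 Introduction

When a school or a hospital cannot be moved, a planner can still make it easier to reach by offering free transport in some region. Chan, Lin, Wang and Xie [4] formalized this on the real line. Agents report their locations, and a mechanism selects an interval of bounded length, the *accessibility range*, in which travel costs nothing. They gave group strategyproof mechanisms that are optimal for the social cost and 2-approximate for the maximum cost.

**The Shape of the Range.** On a line, a convex range is necessarily an interval. On a map, the planner must also choose its shape. A disc is the obvious candidate, and squares and hexagons are natural too. One might expect this choice to affect only constants. Indeed, when a single point is to be placed, putting it at a fixed agent's location is 2-approximate for the maximum cost in every metric space [1].

**Our Approach: Fixing a Shape.** We fix a convex body $K=-K$ in $\mathbb R^m$ and let the mechanism choose a copy of $K$ of at most the given size. We then ask how the best strategyproof approximation ratio depends on $K$. It turns out that the shape decides whether any finite ratio is possible.

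**Our Contributions.** All lower bounds below assume $m\ge2$ and $n\ge2m+2$. They hold for both objectives and for all universally strategyproof mechanisms, that is, lotteries over deterministic strategyproof mechanisms.

- If $K$ is a polytope, a serial dictatorship is group strategyproof, and its ratio for the maximum cost depends only on $K$. For every other centrally symmetric $K$, no finite ratio is possible (Theorems 1 and 4).
- For a regular $2k$-gon, the same mechanism is $(k+1)$-approximate for the maximum cost, and $\Omega(k)$ is necessary (Theorems 2 and 5). The guarantee thus worsens as the polygon approaches a disc.
- Suppose $K$ is a ball and the mechanism may use a radius $1+\eta$ times that of the optimum. For $0<\eta\le1$, the mechanism has ratio $O(1/\sqrt\eta)$ for the maximum cost, independently of $m$ and $n$. This order is optimal in each fixed dimension (Theorems 3 and 6).

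**Table 1: Summary of results.** Upper bounds are for the maximum cost. Multiplying them by $n$ gives upper bounds for the social cost.

| Centrally symmetric shape | Upper bound | Lower bound |
|---|---|---|
| Polytope | constant depending on $K$ | – |
| Not a polytope | – | unbounded |
| Regular $2k$-gon | $k+1$ | $\Omega(k)$ |
| Ball enlarged by a factor $1+\eta$ | $1+\frac{1+\eta}{\sqrt{2\eta+\eta^2}}$ | $\Omega(1/\sqrt\eta)$ for fixed $m$ |

**Outline.** Section 2 defines the model. Section 3 analyzes the mechanism, and Section 4 proves the lower bounds.

**Related Work.** Approximate mechanism design without money was introduced by Procaccia and Tennenholtz [12]. The closest work to ours is [4], whose model is the case $m=1$ of ours. Other ways to serve agents around a prelocated facility are to add a shortcut [5] or a second facility [13]. Zhou et al. [16] consider costs that vanish within a threshold distance of a facility, and Deligkas et al. [7] place an interval to cover the agents' intervals. We know of no earlier study of how the shape of a zero-cost region affects strategyproof approximation.

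For placing a point in Euclidean space under the maximum cost, recent randomized lower bounds [9, 10] narrow the gap to the upper bound of 2. Unbounded ratios are known for deterministic anonymous mechanisms that place three or more facilities on a line [8]. Here they arise for a single range, without anonymity. Chen and Wang [6] prove a dictatorship theorem for agents with linear preferences over a strictly convex frontier. Their theorem does not cover our costs, which vanish on the whole range.

Our mechanism is the classical serial dictatorship [15]. Its analysis under resource augmentation follows the viewpoint of Caragiannis et al. [3]. We also use Hoffman's error bound [11] and a standard argument about enclosing balls [2]. The main technical contribution is the lower bound in Proposition 1.

## 2 Preliminaries

The facility is at $0\in\mathbb R^m$, and agent $i\in\{1,\dots,n\}$ has a private location $x_i\in\mathbb R^m$. Distances are Euclidean. The *shape* $K$ is a compact convex set with nonempty interior and $K=-K$. Its support function is $\sigma(w)=\max_{y\in K}\langle w,y\rangle$.

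A *range* is a set $Q=z+\lambda K$ with $z\in\mathbb R^m$ and $0\le\lambda\le1$. An agent travels to the facility either directly or through the range, so her cost is
$$c(x,Q)=\min\{|x|,\ \operatorname{dist}(x,Q)+\operatorname{dist}(0,Q)\}.$$
This function is 1-Lipschitz in $x$, and it equals $\operatorname{dist}(x,Q)$ when $0\in Q$. The *social cost* is the sum of the agents' costs, and the *maximum cost* is the largest of them. We write $\mathrm{OPT}$ for the minimum of the objective over all ranges.

A deterministic mechanism maps reported locations to a range. It is *strategyproof* (SP) if no agent can ever lower her cost by misreporting. It is *group strategyproof* (GSP) if no coalition can ever lower the costs of all its members by misreporting. A *universally SP* mechanism is a probability distribution over deterministic SP mechanisms.

A mechanism is *$\rho$-approximate* if its expected objective value is at most $\rho\cdot\mathrm{OPT}$ on every profile. A mechanism with *augmentation* $\eta\ge0$ may use $\lambda\le1+\eta$, while $\mathrm{OPT}$ still refers to $\lambda\le1$. Unless we say otherwise, $\eta=0$.

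The following lemma extends the two basic observations of [4].

**Lemma 1.** *For every range $Q$ there is $z\in K$ such that $c(x,z+K)\le c(x,Q)$ for all $x$.*

*Proof.* Let $y$ be the point of $Q$ nearest to $0$. The range $Q-y$ contains $0$, and $\operatorname{dist}(x,Q-y)$ is at most both $|x|$ and $\operatorname{dist}(x,Q)+|y|$. Enlarge $Q-y$ about its center to a translate $z+K$. This raises no cost, and $0\in z+K$ means $z\in K$. ∎

## 3 GSP Mechanisms

**Mechanism 1.** Let $L=(1+\eta)K$ and $Z_0=L$. For $i=1,\dots,n$, let $Z_i$ be the set of minimizers of $\operatorname{dist}(x_i,z+L)$ over $z\in Z_{i-1}$. Return $z+L$, where $z$ is the lexicographically smallest point of $Z_n$.

Each $Z_i$ is nonempty, compact and convex. The set $Z_0$ consists of the centers $z$ for which $z+L$ contains the facility.

**Lemma 2.** *Mechanism 1 is GSP. Moreover, no center in $Z_0$ lowers one agent's cost without raising another's.*

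*Proof.* Let $i$ be the first member of a coalition. The coalition cannot change $Z_{i-1}$, the output always lies in $Z_{i-1}$, and truthful reports give $i$ her smallest cost in that set. So $i$ cannot gain.

If $z'\in Z_0$ raises nobody's cost, then by induction $z'\in Z_i$ for all $i$. Hence $z'$ gives every agent the same cost as the output. ∎

In the rest of this section the objective is the maximum cost. A $\rho$-approximation for it is an $n\rho$-approximation for the social cost. We write $z$ for the output center and $c_i$ for the resulting cost of agent $i$. We let $z^*\in K$ be an optimal center, given by Lemma 1, and put $x_0=0$. Then
$$\operatorname{dist}(x_j,z^*+K)\le\mathrm{OPT}\qquad(0\le j\le n).$$

### 3.1 Polytopes

Hoffman's theorem [11] states that for every matrix $A$ there is a constant $H$ with the following property. If $P=\{y:Ay\ge g\}$ is nonempty, then the distance from any point to $P$ is at most $H$ times its largest constraint violation. The constant does not depend on $g$.

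For a finite set $Y$, let $P(Y)=\{y:Y\subseteq y+K\}$. If $K$ is a polytope, then $P(Y)$ has the above form, with the unit facet normals of $K$ as the rows of $A$. So there is $H=H(K)$ such that, whenever $P(Y)\neq\emptyset$,
$$\operatorname{dist}(z^*,P(Y))\le H\max_{y\in Y}\operatorname{dist}(y,z^*+K).\tag{1}$$

**Theorem 1.** *If $K$ is a polytope, Mechanism 1 is $(H+2)^{2m+1}$-approximate for the maximum cost.*

*Proof.* Let $y_i$ be the unique point of the convex set $Z_{i-1}+K$ nearest to $x_i$. Then $|x_i-y_i|=c_i$, and a center $y\in Z_{i-1}$ lies in $Z_i$ exactly when $y_i\in y+K$. Hence $Z_i=P(\{0,y_1,\dots,y_i\})$.

Put $G_0=\mathrm{OPT}$ and $G_i=\mathrm{OPT}+\max_{j\le i}c_j$. By (1), $\operatorname{dist}(z^*,Z_i)\le HG_i$. Therefore $c_i\le\mathrm{OPT}+HG_{i-1}$, which gives $G_i\le(H+2)G_{i-1}$.

Now suppose $j<i$ and $\dim Z_j=\dim Z_i$. The convex function $y\mapsto\operatorname{dist}(x_i,y+K)$ is constant on $Z_i$. Any relative interior point of $Z_i$ is thus a local, and hence global, minimizer of this function on the affine hull of $Z_i$. That hull contains $Z_j$, so
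$$c_i\le\mathrm{OPT}+\operatorname{dist}(z^*,Z_j)\le \mathrm{OPT}+HG_j.$$

Split $0,\dots,n$ into maximal blocks on which $\dim Z_i$ is constant. There are at most $m+1$ blocks. The quantity $G_i$ grows by a factor of at most $H+2$ within each block, and by at most the same factor between consecutive blocks. Thus $G_n\le(H+2)^{2m+1}\mathrm{OPT}$. ∎

### 3.2 Regular Polygons

**Theorem 2.** *If $K$ is a regular $2k$-gon with $k\ge2$, the ratio of Mechanism 1 for the maximum cost is at most $1+1/\sin\frac{\pi}{2k}\le k+1$.*

*Proof.* Let $E$ be the set of unit outer edge normals $\nu$ such that $\langle\nu,x_j-z\rangle\ge\sigma(\nu)$ for some $0\le j\le n$. For this $j$ we also have $\langle\nu,x_j-z^*\rangle\le\sigma(\nu)+\mathrm{OPT}$. Hence
$$\langle\nu,z-z^*\rangle\le\mathrm{OPT}\qquad(\nu\in E).\tag{2}$$

Let $y_j$ be the projection of $x_j$ onto $z+K$. The vector $x_j-y_j$ is a nonnegative combination of the normals of the edges through $y_j$. Adjacent normals form an angle of at most $\pi/2$, so all these normals belong to $E$.

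Fix an agent $i$ with $c_i>0$, and let $u=(x_i-y_i)/c_i$. We claim that $-u$ lies in the cone generated by $E$. Otherwise, Farkas' lemma gives a vector $e$ with $\langle u,e\rangle>0$ and $\langle\nu,e\rangle\ge0$ for all $\nu\in E$. Moving $z$ slightly in direction $e$ keeps every $y_j$ in the range, including $y_0=0$. It also changes the cost of $i$ at rate $-\langle u,e\rangle<0$. This contradicts Lemma 2.

We can therefore write $-u=\mu\nu+\mu'\nu'$ with $\mu,\mu'\ge0$, where $\nu,\nu'\in E$ are not opposite. Their angle is at most $\pi-\pi/k$. Taking the inner product with their unit bisector gives $(\mu+\mu')\sin\frac\pi{2k}\le1$. Finally, by (2),
$$\mathrm{OPT}\ge\langle u,x_i-z^*\rangle-\sigma(u)=c_i+\langle u,z-z^*\rangle\ge c_i-(\mu+\mu')\,\mathrm{OPT}.\qquad∎$$

### 3.3 Balls

**Theorem 3.** *Let $K$ be the unit ball, $\eta>0$ and $R=1+\eta$. Mechanism 1 with augmentation $\eta$ is $\big(1+R/\sqrt{R^2-1}\big)$-approximate for the maximum cost.*

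*Proof.* Assume that some cost is positive, and let $S=\{x_j:0\le j\le n,\ |x_j-z|\ge R\}$. If $z\notin\operatorname{conv}S$, a small move of $z$ brings it strictly closer to every point of $S$ and keeps the other points covered. This contradicts Lemma 2.

So $z\in\operatorname{conv}S$, and some $x_j\in S$ satisfies $\langle x_j-z,z-z^*\rangle\ge0$. It follows that
$$(1+\mathrm{OPT})^2\ge|x_j-z^*|^2\ge R^2+|z-z^*|^2.$$
Using $2\,\mathrm{OPT}\le(R^2-1)+\mathrm{OPT}^2/(R^2-1)$, we obtain
$$|z-z^*|^2\le\frac{R^2}{R^2-1}\,\mathrm{OPT}^2.$$
Every cost is at most $\mathrm{OPT}+|z-z^*|$, which proves the bound. ∎

## 4 Inapproximability Results

All our lower bounds come from three nearly parallel supporting hyperplanes of $K$. Picture them at the top of $K$, with their mirror images at the bottom.

An agent just outside the *side* of the range must be covered. The reason is that sliding the range sideways serves her at almost no cost to agents at the top and bottom. Any agent can therefore force a sideways slide by reporting such a location. A slide raises one of the three hyperplanes relative to another, and we show that an agent at the top can exploit this to force her own coverage. So can an agent at the bottom, although no range covers both.

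### 4.1 Three Nearby Normals

We say that $K$ is *$(D,\tau,\varepsilon)$-flat* at $w\ne0$ if there is a point $p(w)\in K$ with $\langle w,p(w)\rangle=\sigma(w)$ such that
$$|y-p(w)|\le D\varepsilon\ \text{ and }\ \langle w,y\rangle\le\sigma(w)-\tau\varepsilon\quad\Longrightarrow\quad y\in K.$$
The same then holds at $-w$, with $p(-w)=-p(w)$. Below, the index $q$ runs over $1,\dots,m-1$.

**Proposition 1.** *For all $m\ge2$ and $\Gamma\ge1$ there are constants $D\ge1$ and $\kappa>0$ with the following property. Suppose that $n\ge2m+2$ and that:*

1. *$K$ lies between the centered balls of radii $1/\Gamma$ and $\Gamma$. The unit vectors $u,v_1,\dots,v_{m-1}$ satisfy $|z|\le\Gamma\max\{|\langle u,z\rangle|,\max_q|\langle v_q,z\rangle|\}$ for all $z$.*
2. *For $j=0,1,2$ we have $w_j=u+\sum_qs_{jq}v_q$ with $|s_{jq}|\le\delta\le\kappa$. The vectors $a=s_1-s_0$ and $b=s_2-s_1$ satisfy $a_1,b_1>0$, $0\le a_q\le a_1$ and $0\le b_q\le b_1$.*
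3. *With $\tau=\frac{a_1b_1}{4(a_1+b_1)}$, there is $0<\varepsilon\le\kappa$ such that $\eta\le\kappa\tau\varepsilon$ and $K$ is $(D,\tau,\varepsilon)$-flat at every $w_j$ and $v_q$.*

*Then every universally SP mechanism with augmentation $\eta$ has ratio at least $\kappa/\delta$, for either objective.*

The proof takes up the rest of this subsection. Constants in $O(\cdot)$ depend only on $m$ and $\Gamma$. We choose $D$ in Lemma 3 and take $\kappa$ sufficiently small throughout. In particular, we may assume
$$\tfrac12\le|w_j|\le2,\qquad \tau\le\delta\le\tfrac14,\qquad \sum_q(a_q+b_q)\le\tfrac12.$$
Put $T=3m$ and $M=2mb_1$.

**Types and costs.** For $w\in\{\pm w_j,\pm v_q\}$ and $|h|\le T+2$, an agent of *type* $(w,h)$ is located at
$$p(w)+\varepsilon hw/|w|^2.$$
We call $h$ her *demand*. The type is *central* if $w=\pm w_j$ and *lateral* if $w=\pm v_q$. Her *scaled cost* is her cost multiplied by $|w|/\varepsilon$.

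For $Q=z+\lambda K$, put $\bar\lambda=\min\{\lambda,1\}$ and
$$\ell_Q(w)=\frac{\langle w,z\rangle-(1-\bar\lambda)\sigma(w)}{\varepsilon}.$$
Since $\sigma$ is sublinear, $\ell_Q$ is positively homogeneous and superadditive. When $\lambda=1$, it is linear.

Call $Q$ *close* if $|z|$ and $1-\bar\lambda$ are both at most $2\Gamma(T+3)\varepsilon$. A close range contains the facility. A *test range* is a translate of $K$ with $|\ell_Q(u)|\le T+2$ and $|\ell_Q(v_q)|\le T+2$ for all $q$. Test ranges are close.

**Lemma 3.** *Let $x$ be the location of type $(w,h)$.*

*(i) Every $Q$ with $\lambda\le1+\eta$ satisfies $|w|\operatorname{dist}(x,Q)/\varepsilon\ge h-\ell_Q(w)-\tau$.*

*(ii) If $Q$ is close, the scaled cost of this type is at most $\max\{0,\ h-\ell_Q(w)+\tau\}$.*

*Proof.* For (i), we have
$$|w|\operatorname{dist}(x,Q)\ge\langle w,x-z\rangle-\lambda\sigma(w)=\varepsilon(h-\ell_Q(w))-(\lambda-\bar\lambda)\sigma(w).$$
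The subtracted term is at most $2\Gamma\eta\le\tau\varepsilon$.

For (ii), let $h'=\min\{h,\ell_Q(w)-\tau\}$, so that $|h'|=O(1)$. Put $x'=p(w)+\varepsilon h'w/|w|^2$ and $y=(x'-z)/\bar\lambda$. Then $|y-p(w)|=O(\varepsilon)$, and we choose $D\ge1$ to be at least the constant in this bound. Moreover,
$$\langle w,y\rangle=\sigma(w)+\varepsilon(h'-\ell_Q(w))/\bar\lambda\le\sigma(w)-\tau\varepsilon.$$
Flatness gives $y\in K$, so $x'\in Q$. Finally, $|x-x'|=\varepsilon(h-h')/|w|$. ∎

**The profiles.** There are $2m-2$ *guards*, of types $(\pm v_1,-T-2)$ and $(\pm v_q,-1)$ for $q\ge2$. Four further agents have the types below. Any remaining agents are at the facility and always have cost zero.

| Profile | $P^+$ | $P^-$ | $A^+$ | $A^-$ |
|---|---|---|---|---|
| $X_0$ | $(w_0,0)$ | $(-w_0,0)$ | $(w_1,2\tau)$ | $(-w_1,2\tau)$ |
| $X_1$ | $(w_0,0)$ | $(-w_0,0)$ | $(w_2,M)$ | $(-w_1,2\tau)$ |
| $X_2$ | $(w_0,0)$ | $(-w_0,0)$ | $(v_1,T)$ | $(-w_1,2\tau)$ |
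| $X_3$ | $(-v_1,T)$ | $(-w_0,0)$ | $(w_2,M)$ | $(-w_1,2\tau)$ |

Define $t\in\mathbb R^{m-1}$ by $t_1=T+\tau$ and $t_q=\tau-1$ for $q\ge2$. By hypothesis 2,
$$\langle a,t\rangle\ge0,\qquad\langle b,t\rangle\ge(2m+2)b_1.\tag{3}$$

We need three more kinds of profiles.

- A *raised* profile is obtained from some $X_i$ by adding 1 to one lateral demand.
- $X_2'$ is obtained from $X_2$ by lowering the demand of $P^+$ to $-4\tau-\langle a,t\rangle$. Likewise, $X_3'$ is obtained from $X_3$ by lowering the demand of $A^+$ to $-4\tau-\langle a+b,t\rangle$.
- The *mirror image* of a profile negates all locations and exchanges $P^+$ with $P^-$, $A^+$ with $A^-$, and each guard with the opposite guard. The profile $X_0$ is its own mirror image.

All these profiles and their mirror images form a fixed list of $\Lambda=O(1)$ profiles.

Suppose that some universally SP mechanism has ratio $\rho<\kappa/\delta$. By Markov's inequality and a union bound, some deterministic SP mechanism $f$ has objective value at most $2\Lambda\rho\cdot\mathrm{OPT}$ on every profile in the list. We fix this $f$ and write $\ell_i$ for $\ell_{f(X_i)}$.

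**Lemma 4.** *On each $X_i$ and each raised profile, all scaled costs under $f$ are at most $1/2$, and the output is close.*

*Proof.* For each $q$, consider the lateral types with vector $\pm v_q$ as constraints $\pm\ell(v_q)\ge h$. They leave an interval of values of $\ell(v_q)$ that has length at least 1 and lies in $[-T-2,T+2]$. Take the test range with $\ell(u)=0$ and with each $\ell(v_q)$ at the midpoint of its interval.

By Lemma 3(ii), lateral agents have cost zero under this range. There are at most four central agents. Their demands and the values $\ell(w_j)$ are $O(\delta)$, so their scaled costs are $O(\delta)$. Thus $\mathrm{OPT}=O(\delta\varepsilon)$ for either objective. Every cost under $f$ is then $O(\kappa\varepsilon)$, and hence at most $\varepsilon/4$. So the scaled costs are at most $1/2$.

Let $Q=z+\lambda K$ be the output. Every agent with a type is farther than $\varepsilon$ from the facility, so her cost is at least her distance to $Q$. Lemma 3(i) now gives $\ell_Q(w)\ge-(T+3)$ for every $w=\pm v_q$, for some $w=w_j$, and for some $w=-w_{j'}$.

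Adding the inequalities for $v_1$ and $-v_1$ yields $1-\bar\lambda\le\Gamma(T+3)\varepsilon$. Since $\langle w,z\rangle\ge\varepsilon\ell_Q(w)$, we also get $|\langle v_q,z\rangle|\le(T+3)\varepsilon$ for all $q$. The inequalities for $w_j$ and $-w_{j'}$ then give $|\langle u,z\rangle|\le2(T+3)\varepsilon$. By hypothesis 1, $Q$ is close. ∎

In particular, both parts of Lemma 3 apply to scaled costs under these outputs. The next lemma shows that lateral demands are always met.

**Lemma 5.** *If an agent has lateral type $(w,h)$ in $X_i$, then $\ell_i(w)\ge h-\tau$.*

*Proof.* Suppose she reports $(w,h+1)$, and let $Q$ be the output. By Lemmas 4 and 3(i), $\ell_Q(w)\ge h+\frac12-\tau\ge h+\tau$. By Lemma 3(ii), her true cost under $Q$ is zero. By strategyproofness, her cost in $X_i$ is also zero. Now apply Lemma 3(i). ∎

**Lemma 6.** *We have $\ell_2(w_0)\ge-5\tau-\langle a,t\rangle$ and $\ell_3(w_2)\ge-5\tau-\langle a+b,t\rangle$.*

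*Proof.* For $X_2'$, take the test range with $\ell(v_q)=t_q$ and $\ell(w_1)=-3\tau$. It has $\ell(w_0)=-3\tau-\langle a,t\rangle$.

For $X_3'$, take the test range with $\ell(v_q)=-t_q$ and $\ell(w_0)=-3\tau$. It has $\ell(w_1)=-3\tau-\langle a,t\rangle$ and $\ell(w_2)=-3\tau-\langle a+b,t\rangle$.

By (3), in both cases $\ell(w)\ge h+\tau$ for every type $(w,h)$ in the profile. So $\mathrm{OPT}=0$ on both profiles, and $f$ gives every reported location cost zero.

Let $(w,h)$ be the type in $X_i$ of the agent whose demand was lowered, and let $h'$ be the lowered demand. Since costs are 1-Lipschitz, reporting $(w,h')$ gives her scaled cost at most $h-h'$. By strategyproofness, the same bound holds in $X_i$. Lemma 3(i) gives $\ell_i(w)\ge h'-\tau$, as claimed. ∎

*Proof of Proposition 1.* We first bound $\ell_1(w_2)$ and $\ell_1(w_0)$, and then interpolate between them.

**Step 1: $\ell_1(w_2)\ge M-\tau$.** Lemma 5 gives $\ell_2(v_q)\ge t_q-2\tau$ for all $q$. We have $w_2=w_0+\sum_q(a_q+b_q)v_q$ with nonnegative coefficients. Superadditivity, Lemma 6 and (3) yield
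$$\ell_2(w_2)\ge-5\tau-\langle a,t\rangle+\langle a+b,t\rangle-\tau\ge M+2b_1-6\tau\ge M+\tau.$$
The last inequality uses $\tau\le b_1/4$.

Thus type $(w_2,M)$ has cost zero under $f(X_2)$. The profiles $X_1$ and $X_2$ differ only in the report of $A^+$, so she has cost zero in $X_1$. Lemma 3(i) gives the claim.

**Step 2: $\ell_1(w_0)\ge-8\tau$.** Lemma 5 gives $\ell_3(-v_q)\ge t_q-2\tau$ for all $q$. Since $w_0=w_2+\sum_q(a_q+b_q)(-v_q)$, Lemma 6 yields
$$\ell_3(w_0)\ge-5\tau-\langle a+b,t\rangle+\langle a+b,t\rangle-\tau=-6\tau.$$
Thus type $(w_0,0)$ has scaled cost at most $7\tau$ under $f(X_3)$. The profiles $X_1$ and $X_3$ differ only in the report of $P^+$, so her scaled cost in $X_1$ is at most $7\tau$. Lemma 3(i) gives the claim.

**Step 3: $\ell_0(w_1)\ge\tau$.** Write
$$w_1=\frac{b_1w_0+a_1w_2}{a_1+b_1}+\sum_{q\ge2}g_qv_q,\qquad g_q=\frac{b_1a_q-a_1b_q}{a_1+b_1}.$$
Hypothesis 2 gives $|g_q|\le4\tau$. Lemma 5 gives $\ell_1(\pm v_q)\ge-5/4$ for $q\ge2$. Also $a_1M/(a_1+b_1)=8m\tau$. By Steps 1 and 2,
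$$\ell_1(w_1)\ge8m\tau-8\tau-5(m-2)\tau=(3m+2)\tau\ge3\tau.$$
Thus type $(w_1,2\tau)$ has cost zero under $f(X_1)$. The profiles $X_0$ and $X_1$ differ only in the report of $A^+$, so she has cost zero in $X_0$. Lemma 3(i) gives the claim.

The same argument on the mirror images gives $\ell_0(-w_1)\ge\tau$. Superadditivity now implies
$$0=\ell_0(0)\ge\ell_0(w_1)+\ell_0(-w_1)\ge2\tau>0,$$
a contradiction. ∎

### 4.2 General Shapes

A vector $w\neq0$ is a *regular normal* of $K$ if it is an outer normal at a boundary point $p$ where $K$ has only one supporting hyperplane.

For any $D,\tau>0$, the body $K$ is $(D,\tau,\varepsilon)$-flat at such a $w$ for all sufficiently small $\varepsilon$. To see this, note that every ray from $p$ in a direction $\xi$ with $\langle w,\xi\rangle<0$ meets $\operatorname{int}K$. Otherwise, separation would give a second supporting hyperplane at $p$. The open sets $(\operatorname{int}K-p)/\varepsilon$ increase as $\varepsilon\downarrow0$, and they cover the compact set $\{\xi:|\xi|\le D,\ \langle w,\xi\rangle\le-\tau\}$. So one of them contains this set.

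We also use the fact that a convex body is the intersection of the supporting half-spaces given by its regular normals [14, Theorem 18.8].

**Theorem 4.** *Let $m\ge2$ and $n\ge2m+2$, and let $K$ be a centrally symmetric convex body. For either objective, the following are equivalent:*

1. *$K$ is a polytope.*
2. *Some deterministic GSP mechanism has a finite approximation ratio.*
3. *Some universally SP mechanism has a finite approximation ratio.*

*Proof.* Lemma 2 and Theorem 1 show that 1 implies 2, and 2 clearly implies 3. Suppose that $K$ is not a polytope. By the fact above, it has infinitely many regular unit normals, and they span $\mathbb R^m$ because $K$ is bounded.

Take a sequence of distinct regular unit normals converging to some $u$. Extend $u$ to a basis by regular unit normals $v_1,\dots,v_{m-1}$. After discarding finitely many terms and rescaling, the sequence has the form $u+\sum_qs^{(i)}_qv_q$, where the $s^{(i)}$ are distinct and tend to $0$.

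Color each pair $i<i'$ by the sign pattern of $s^{(i')}-s^{(i)}$, together with the first coordinate of largest absolute value. Ramsey's theorem gives an infinite monochromatic subsequence. Since $K=-K$, we may negate any $v_q$, and we may also reorder them. After doing so, every such difference along the subsequence is nonnegative, and its first coordinate is a largest one.

The basis is now fixed, and it determines $\Gamma$, $D$ and $\kappa$. For any $0<\delta\le\kappa$, three sufficiently late terms satisfy hypothesis 2 of Proposition 1. Hypothesis 3 holds for small $\varepsilon$, because all the normals involved are regular and $\eta=0$. So the ratio is at least $\kappa/\delta$ for arbitrarily small $\delta$. ∎

### 4.3 Regular Polygons and Balls

**Theorem 5.** *Let $K$ be a regular $2k$-gon and $n\ge6$. Every universally SP mechanism has ratio $\Omega(k)$ for either objective.*

*Proof.* Scale $K$ to circumradius 1, and let $k$ be large. Choose unit edge normals $u$ and $v_1$ at an angle $\theta\in[\pi/4,3\pi/4]$. Then hypothesis 1 of Proposition 1 holds with an absolute constant $\Gamma$.

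For $j=0,1,2$, the edge normal at angle $j\pi/k$ from $u$ toward $v_1$ is a positive multiple of $u+s_jv_1$, where
$$s_j=\frac{\sin(j\pi/k)}{\sin(\theta-j\pi/k)}.$$
These numbers increase with $j$ and are $O(1/k)$. Edge normals are regular, so Proposition 1 applies with $\delta=O(1/k)$. ∎

**Theorem 6.** *Let $K$ be the unit ball in fixed dimension $m\ge2$, and let $n\ge2m+2$. As $\eta\to0$, every universally SP mechanism with augmentation $\eta$ has ratio $\Omega(1/\sqrt\eta)$ for either objective.*

*Proof.* Let $u,v_1,\dots,v_{m-1}$ be orthonormal, so that $\Gamma=\sqrt m$ works in Proposition 1. Put
$$\delta=8D\sqrt{\eta/\kappa},\qquad w_j=u+(j-1)\delta v_1.$$
For small $\eta$ we have $\delta\le\kappa$. Here $\tau=\delta/8$. We take $\varepsilon=\tau/D^2\le\kappa$, which gives $\eta=\kappa\tau\varepsilon$.

It remains to check flatness. Let $p=w/|w|$, where $|w|\le2$. If $|\xi|\le D\varepsilon$ and $\langle w,\xi\rangle\le-\tau\varepsilon$, then
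$$|p+\xi|^2\le1-\tau\varepsilon+D^2\varepsilon^2=1.$$
Proposition 1 now gives the lower bound $\kappa/\delta=\Omega(1/\sqrt\eta)$. ∎

Theorems 5 and 6 match Theorems 2 and 3 for the maximum cost. For fixed $n$, they also give the right order for the social cost.

## 5 Conclusion

In dimension $m\ge2$ and with at least $2m+2$ agents, a centrally symmetric accessibility range admits a universally strategyproof mechanism with finite ratio exactly when it is a polytope. A planner who wants a nearly circular range can use a regular polygon or spend extra radius. In both cases, serial dictatorship is optimal for the maximum cost up to a constant factor, in fixed dimension.

Three questions remain open. Our lower bounds do not cover mechanisms that are strategyproof only in expectation, and we do not know whether these can achieve a finite ratio for a disc. We have not determined which polytopes allow a social-cost ratio independent of $n$. Finally, we have not classified shapes that are not centrally symmetric.
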